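\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,algorithm,enumerate,fullpage,parskip}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\AG}{\mathcal{A}_{\mathrm{G}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\One}[1]{\mathbbm{1}\{#1\}}
\newcommand{\ICI}{H_0^{\mathrm{ICI}}}
\newcommand{\PS}{\textnormal{\texttt{PairSwap-ICI}}}

\title{Testing conditional independence\\ with a partially ordered confounder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
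\maketitle

\begin{abstract}
The \PS{} test of Hore, Soloff, Barber and Samworth is a valid test of the conditional independence of $X$ and $Y$ given $Z$ whenever $X$ is stochastically nondecreasing in $Z$ for a given partial order. We ask which feature of the order determines the attainable power. Our answer covers every measurable partial order and every law of $Z$. It concerns partially linear alternatives with bounded $Y$, a monotone nuisance function of range $V$, and noise level $\sigma$. Let $\kappa(N)$ be the number of antichains needed to cover a fraction $v$ of $N$ draws of $Z$, where tied draws cannot be covered and $v$ is a lower bound on $\E\Var(Y\mid Z)$. For tests that are valid conditionally on the $Y$ and $Z$ values, the smallest coefficient detectable from $n$ observations is of order
\[
\min_{N\ge n}\bigl\{V/\kappa(N)+\sigma\sqrt N/n\bigr\},
\]
up to an arbitrarily small change in $v$, provided that this quantity is small compared with $V$ and $\sigma$. The rate is thus governed by a sample that may be much larger than the one observed. It is attained by a \PS{} test that uses $N-n$ extra observations of $Z$ alone. For one family of designs, these observations take conditionally valid tests from trivial worst-case power to a polynomial rate. Tests that are only marginally valid, and see at most $n^2$ values of $Z$, gain at most a factor of order $\log n$. An example with Gaussian noise shows that they can gain this much.
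\end{abstract}

\section{Introduction}

Whether an association between $X$ and $Y$ survives adjustment for a confounder $Z$ cannot be decided without assumptions. Over absolutely continuous distributions, no valid test of conditional independence has power above its level \citep{SP}. \citet{HSBS} found that an ordering of the confounder space can supply the missing structure.

To describe their setting, let $\preceq$ be a partial order on a measurable space $\Zc$, with $\{(z,z'):z\preceq z'\}$ measurable. We take $X\in\R$ and $Y\in[-1,1]$. The isotonic conditional independence null is
\[
\ICI:\quad X\perp\!\!\!\perp Y\mid Z,\ \text{ and } z\mapsto\PP(X\ge x\mid Z=z)\text{ is nondecreasing for every }x.
\]
The law of $(Y,Z)$ is unrestricted. Their \PS{} test controls the Type~I error over $\ICI$ for any partial order. Its power, however, must depend on the order. On the real line it detects effects of size $n^{-1/2}$, whereas the monotonicity assumption is empty if no two distinct points are comparable. Many confounders lie between these extremes: risk factors compared coordinatewise, scores that are comparable only within a hospital, or exposure histories compared pointwise in time. This leads to our question.

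\begin{quote}
\emph{Which feature of the order and of the law of $Z$ determines the smallest detectable effect, and which pairs should be swapped to detect it?}
\end{quote}

Three lines of work come closest to it.
\begin{enumerate}[(a)]
\item \citet{HSBS} find the asymptotic power of a given matching in any partial order, and prove a lower bound that equals $n^{-1/2}$ in order for partially linear models. Their optimality results are for $\Zc=\R$, and their multivariate experiments pair observations at random.
\item Under smoothness assumptions, much is known about the power of conditional independence tests \citep{NBW,KNBW,CHB} and about estimating the related functionals \citep{R08,R09}. These results use a metric on $\Zc$ to decide which observations are close.
\item Chains and antichains are standard tools in isotonic regression and subgroup selection \citep{HWCS,DZ,MRCS}, and in testing monotonicity \citep{F02,BFH}. There the monotone function is the object of interest, while here it is a nuisance.
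\end{enumerate}
To our knowledge, none of this work determines the detection boundary under $\ICI$ for a general partial order.

\subsection{Our approach}

Fix a law $P_Z$ on $\Zc$, which we call the design, and constants $V,\sigma>0$ and $v\in(0,1)$. For $\beta>0$, let $\A(\beta)$ be the class of laws with $Z\sim P_Z$ and
\begin{equation}\label{eq:alt}
\E[X\mid Y,Z]=\mu_0(Z)+\beta Y,\qquad \Var(X\mid Y,Z)\le\sigma^2,\qquad \E\Var(Y\mid Z)\ge v,
\end{equation}
for some measurable nondecreasing $\mu_0:\Zc\to[0,V]$. Nothing else is assumed about $Y\mid Z$. Let $\AG(\beta)$ be the subclass in which $X\mid Y,Z$ is Gaussian with variance $\sigma^2$.

In a pair with $Z_i\preceq Z_j$, the signal $\beta(Y_i-Y_j)$ competes with the bias $\mu_0(Z_j)-\mu_0(Z_i)$. We have no metric with which to bound this bias. Along a chain of length $k$, however, the biases telescope, so consecutive points have an average bias of order at most $V/k$.

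Our main idea is to lengthen the chains using \emph{unlabelled} points, that is, observations of $Z$ alone. If $n$ of $N$ points are labelled, then about $n^2/N$ consecutive pairs have both ends labelled. These pairs have the small bias of the larger sample, at the price of a standard error of order $\sigma\sqrt N/n$. The following definition expresses this tradeoff. A \emph{chain} is a set of pairwise comparable points, and an \emph{antichain} is a set of pairwise incomparable points.

\begin{definition}
Let $Z_1,\dots,Z_N$ be independent draws from $P_Z$, and call $i$ \emph{untied} if $Z_i\ne Z_j$ for all $j\neq i$. Let $A_k$ be the largest size of a union of $k$ antichains of untied points, and put $a_k(N)=\E A_k/N$. For $u\in(0,1)$, define
\begin{equation}\label{eq:rho}
\kappa_u(N)=\inf\{k\ge1:a_k(N)\ge u\},\qquad
\rho_n(u)=\min_{N\ge n}\biggl\{\frac{V}{\kappa_u(N)}+\frac{\sigma\sqrt N}{n}\biggr\},
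\end{equation}
with $\inf\emptyset=\infty$ and $V/\infty=0$.
\end{definition}
Without ties, the numbers $A_k$ are the invariants studied by \citet{GK}. Tied points are excluded because they can be paired with no bias.

\subsection{Background: swapping ordered pairs}

We observe independent copies $(X_i,Y_i,Z_i)_{i\le n}$ of $(X,Y,Z)$, and possibly further independent copies of $Z$. Write $\bX$, $\bY$ and $\bZ$ for all the observed values. A test $\phi$, taking values in $[0,1]$, is \emph{valid} if $\E\phi\le\alpha$ under every law in $\ICI$. It is \emph{conditionally valid} if $\E[\phi\mid\bY,\bZ]\le\alpha$ almost surely under every such law.

A \emph{matching} $\mathcal M$ is a set of disjoint pairs $e=(i,j)$ in $[n]=\{1,\dots,n\}$ with $Z_i\preceq Z_j$. Given weights $w_e\ge0$, put $t_e=w_e(X_i-X_j)$. The \PS{} $p$-value with linear kernel is
\begin{equation}\label{eq:p}
p=2^{-|\mathcal M|}\sum_{s\in\{\pm1\}^{\mathcal M}}\mathbbm{1}\Bigl\{\sum_{e}s_et_e\ge\sum_{e}t_e\Bigr\}.
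\end{equation}

\begin{theorem}[\citealp{HSBS}, Section 2.1]\label{thm:HSBS}
If the matching and weights are functions of $(Y_i,Z_i)_{i\le n}$, then the test $\One{p\le\alpha}$ is conditionally valid.
\end{theorem}

\subsection{Our contributions}

Section~\ref{sec:method} introduces \emph{chain matching}, which selects pairs using labelled and unlabelled points together. Section~\ref{sec:power} contains the main results, which hold for every partial order and design. For any fixed small $\eta>0$, chain matching detects coefficients of order $\rho_n(v-\eta)$, provided that this is small compared with $V$ and $\sigma$ (Theorem~\ref{thm:upper}). No conditionally valid test detects a small multiple of $\rho_n(v+\eta)$ uniformly, even if it knows $P_Z$ (Theorem~\ref{thm:lower}). The constants do not depend on the order or the design. The key step is Lemma~\ref{lem:layers}, which converts antichains of a random sample into a fixed monotone function on $\Zc$.

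Theorem~\ref{thm:marginal} extends the lower bound, with a loss of $\log n$, to valid tests that see at most $n^2$ values of $Z$. Proposition~\ref{prop:log} shows that this loss is sharp for Gaussian alternatives. Proposition~\ref{prop:unlabelled} gives a family of designs for which conditionally valid tests need unlabelled data. In Section~\ref{sec:examples} we compute the rate for Euclidean, stratified, categorical and path-valued confounders, and identify the designs for which the hardness result of \citet{SP} persists. Section~\ref{sec:discussion} lists open questions. Proofs not given in the text are in the Appendix.

\section{Methodology}\label{sec:method}

Algorithm~\ref{alg} takes $n$ labelled points, $N-n\ge0$ unlabelled points, and a threshold $\theta\in(0,1)$. The threshold is the fraction of points that may be left out of the chains.

\begin{algorithm}[ht]
\caption{Chain matching}\label{alg}
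\begin{enumerate}
\item Shuffle the $N$ points uniformly at random. Steps 2 and 3 see only the shuffled list of $Z$ values, and resolve all choices by position in this list.
\item Record each class of two or more equal values as a \emph{sequence}, in list order.
\item While more than $\theta N$ untied points remain, remove a longest chain from them and record it as a sequence, in increasing order.
\item Call $(i,j)$ a \emph{link} if $j$ immediately follows $i$ in a sequence. It is \emph{odd} or \emph{even} according to the position of $i$ in that sequence. Keep the links with both ends labelled.
\item Reverse each kept link with $Z_i=Z_j$ and $Y_i<Y_j$. Give each kept link $e=(i,j)$ the weight $w_e=(Y_i-Y_j)_+$.
\item Return the odd or the even kept links, whichever have the larger $\sum_e w_e^2$.
\end{enumerate}
\end{algorithm}

Longest chains can be found by dynamic programming, so the running time is polynomial in $N$. When $Z$ is real and continuous and $N=n$, there is one chain, and we recover the neighbor matching of \citet{HSBS}, apart from the choice of parity. The weights, and the use of telescoping to control the bias, also come from that paper.

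\subsection{Validity}

\begin{proposition}
For all $N\ge n$ and $\theta\in(0,1)$, the test $\One{p\le\alpha}$ with chain matching is conditionally valid.
\end{proposition}
\begin{proof}
Links of one parity are disjoint, and every link $(i,j)$ has $Z_i\preceq Z_j$. The algorithm does not use $\bX$. Condition on the shuffle and the unlabelled points, and apply Theorem~\ref{thm:HSBS}.
\end{proof}
This proof uses only that the unlabelled points are independent of the labelled data. Drawing them from the wrong distribution therefore does not affect the Type~I error guarantee. If $P_Z$ is known, they can be simulated.

\section{Power analysis}\label{sec:power}

Fix $\alpha,\delta\in(0,1)$ and $0<\eta<\min\{v,1-v\}$, and run chain matching with $\theta=v-\eta/2$. In Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:marginal}, the constants $c>0$ and $C\ge1$ depend only on $(\alpha,\delta,\eta)$.

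\subsection{A finite-sample power guarantee for chain matching}

\begin{theorem}\label{thm:upper}
Suppose that $n\le N\le n^2/C$, that $\kappa_{v-\eta}(N)\ge C$, and that
\[
\beta\ge C\biggl\{\frac{V}{\kappa_{v-\eta}(N)}+\frac{\sigma\sqrt N}{n}\biggr\}.
\]
Then chain matching satisfies $\PP(p\le\alpha)\ge1-\delta$ under every law in $\A(\beta)$. In particular, if $\rho_n(v-\eta)\le\min\{V,\sigma\}/C$ and $N$ attains the minimum defining $\rho_n(v-\eta)$, then this holds for all $\beta\ge C\rho_n(v-\eta)$.
\end{theorem}

The first two conditions ensure that there are many pairs and that the chains are long. Some restriction is needed: if $Z$ is continuous and no distinct points are comparable, then no value of $\beta$ is detectable.

\subsection{Hardness for conditionally valid tests}

Our lower bounds allow the test to depend on $P_Z$, $V$, $\sigma$, $v$ and $\beta$.

\begin{theorem}\label{thm:lower}
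If $\beta\le c\rho_n(v+\eta)$, then there is a law in $\AG(\beta)$ against which every conditionally valid test, with any number of unlabelled points, has power at most $\alpha+\delta$.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} match whenever $\rho_n(v-\eta)\asymp\rho_n(v+\eta)$, as in all the examples of Proposition~\ref{prop:examples}. In general the rate can jump as $v$ varies. If $P_Z$ is atomless, with half its mass on an antichain and half on a chain, then $\kappa_u(N)=1$ for $u<1/2$, while $\kappa_u(N)\asymp N$ for $u>1/2$.

A nuisance function that steps up by $2\beta$ from one antichain to the next can hide the effect of $Y$. The difficulty is that the antichains counted by $A_k$ depend on the sample, whereas $\mu_0$ must be fixed in advance. The next lemma resolves this. For a nondecreasing function $h$, write
\[
z\sqsubseteq z'\quad\text{if}\quad z\preceq z'\ \text{ and }\ h(z)=h(z').
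\]

\begin{lemma}\label{lem:layers}
Suppose that $a_k(N)\ge u$. Let $\eta\in(0,1)$, $K=\lceil4k/\eta\rceil$ and $\tau=4/(\eta N)$. Then there is a measurable nondecreasing $h:\Zc\to\{0,\dots,K-1\}$ such that
\[
G=\bigl\{z:P_Z\{z':z\sqsubseteq z'\}\le\tau\bigr\}\quad\text{satisfies}\quad P_Z(G)\ge u-\eta/2.
\]
\end{lemma}

The bound $\tau$ does not grow with $k$, and this is what makes Theorem~\ref{thm:lower} sharp. The proof uses a leave-one-out count of the kind familiar from stable sample compression \citep[see][]{BHMZ}.

\begin{proof}
Draw $Z_1,\dots,Z_{N+1}$ independently from $P_Z$, and give each an independent uniform mark.

\paragraph{Step 1: a stable way to remove long chains.}
Given $S\subseteq[N]$, discard the points that are tied within $S$. List the $K$-point chains among the other points in increasing order of the sum of their marks. Go through the list, accepting each chain that is disjoint from those already accepted. Let $R(S)$ be the set of untied points in no accepted chain.

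By construction, $R(S)$ contains no $K$-point chain. A union of $k$ antichains meets each of the at most $N/K$ accepted chains in at most $k$ points, so $|R([N])|\ge A_k-kN/K$. By exchangeability, the event $\mathcal E=\{N\in R([N])\}$ satisfies
\begin{equation}\label{eq:E}
\PP(\mathcal E)\ge u-\eta/4.
\end{equation}
If $i\in R(S)$, then $i$ is untied and every listed chain containing $i$ was rejected. Deleting $i$ therefore changes no decision:
\begin{equation}\label{eq:stable}
i\in R(S)\quad\Longrightarrow\quad R(S\setminus\{i\})=R(S)\setminus\{i\}.
\end{equation}

\paragraph{Step 2: at most one point is pivotal.}
For a set $S$ of points with distinct values, let $\ell(S,z)$ be the size of a longest chain in $\{i\in S:Z_i\preceq z\}$. Write $R=R([N])$. Call $i\in R$ \emph{pivotal} if
\[
Z_i\preceq Z_{N+1}\quad\text{and}\quad\ell(R\setminus\{i\},Z_i)=\ell(R\setminus\{i\},Z_{N+1}).
\]
Suppose that $i$ is pivotal, and let $t$ be this common value. Adding $i$ to a longest chain of $R\setminus\{i\}$ below $Z_i$ gives a chain of size $t+1$ below $Z_{N+1}$. Chains of $R$ below $Z_{N+1}$ that avoid $i$ have size at most $t$. Thus $i$ belongs to every longest chain of $R$ below $Z_{N+1}$, and is the top of one of them. Two pivotal points would then satisfy $Z_i\preceq Z_{i'}\preceq Z_i$, which is impossible because $R$ has no ties. By exchangeability,
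\begin{equation}\label{eq:pivot}
\PP(N\text{ is pivotal})\le1/N.
\end{equation}

\paragraph{Step 3: choosing $h$.}
Let $h(z)=\ell(R([N-1]),z)$. This function is measurable, nondecreasing and at most $K-1$, and it is independent of $(Z_N,Z_{N+1})$. Put $U(z)=P_Z\{z':z\sqsubseteq z'\}$. By~\eqref{eq:stable}, if $\mathcal E$ occurs and $Z_N\sqsubseteq Z_{N+1}$, then $N$ is pivotal. Hence~\eqref{eq:pivot} gives $\E[\mathbbm{1}_{\mathcal E}U(Z_N)]\le1/N$. By Markov's inequality and~\eqref{eq:E},
\[
\E P_Z(G)=\PP\{U(Z_N)\le\tau\}\ge\PP(\mathcal E)-\frac1{N\tau}\ge u-\frac\eta2.
\]
Some realization of $h$ therefore has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\rho=\rho_n(v+\eta)$. Recall that the total variation distance between $\mathcal N(m,\sigma^2I)$ and $\mathcal N(m',\sigma^2I)$ is at most $\|m-m'\|_2/(2\sigma)$.

\paragraph{Step 1: choosing the scale.}
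Suppose first that $\rho<2\sigma/\sqrt n$. Take $\mu_0=0$, and let $Y$ be a random sign independent of $Z$. Comparison with the null law obtained by setting $\beta=0$ shows that every valid test has power at most $\alpha+\beta\sqrt n/(2\sigma)\le\alpha+c$.

Otherwise, let $N\ge n$ be the largest integer with $\sigma\sqrt N/n\le\rho/2$. Then $\rho\le3\sigma\sqrt N/n$ by maximality, and $k=\kappa_{v+\eta}(N)\le2V/\rho$ by~\eqref{eq:rho}. Lemma~\ref{lem:layers} gives $h$ and $G$ with
\begin{equation}\label{eq:scale}
P_Z(G)\ge v+\frac\eta2,\qquad K\le\frac{10V}{\eta\rho},\qquad n\sqrt\tau\le\frac{6\sigma}{\sqrt\eta\,\rho},\qquad\tau\le\frac4{\eta n}.
\end{equation}

\paragraph{Step 2: the alternative.}
Let $\mu_0=2\beta h$, which takes values in $[0,V]$ if $c\le\eta/20$. Let $Y$ be a random sign when $Z\in G$, and let $Y=-1$ otherwise. With Gaussian noise, this defines a law in $\AG(\beta)$.

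\paragraph{Step 3: a nearby null.}
Any fixed value of $(\bY,\bZ)$ has positive probability under some finitely supported law of $(Y,Z)$. Conditional validity therefore holds at every such value, simultaneously for all stochastically nondecreasing laws of $X\mid Z$. We may thus choose the null after seeing $(\bY,\bZ)$. Take $X\mid Z\sim\mathcal N(g(Z),\sigma^2)$, where
\[
g(z)=2\beta h(z)-\beta+2\beta\,\One{Y_i=1\text{ and }Z_i\sqsubseteq z\text{ for some }i\le n}.
\]
The indicator is nondecreasing within each level set of $h$, and an increase in $h$ compensates for any decrease in the indicator. So $g$ is nondecreasing.

For $j\le n$, we have $g(Z_j)=\mu_0(Z_j)+\beta Y_j$ unless some other labelled point has $Z_i\in G$ and $Z_i\sqsubseteq Z_j$. The expected number of such $j$ is at most $n^2\tau$, and each contributes a difference of at most $2\beta$. By Jensen's inequality and~\eqref{eq:scale}, the power is at most
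\[
\alpha+\beta n\sqrt\tau/\sigma\le\alpha+6c/\sqrt\eta .
\]
Taking $c$ small completes the proof.
\end{proof}

\subsection{The price of conditional validity}

The null in Step~3 depends on the data, so that argument does not apply to tests that are valid only on average over $(\bY,\bZ)$. Such tests can do better, but by at most a logarithm.

\begin{theorem}\label{thm:marginal}
Suppose that $n\ge C$ and $\beta\le c\rho_n(v+\eta)/\log n$. Then every valid test $\phi$ that uses at most $n^2$ observations of $Z$ in total satisfies
\[
\inf_{P\in\AG(\beta)}\E_P\phi\le\alpha+\delta.
\]
\end{theorem}

The tests in Theorem~\ref{thm:upper} are within this budget. The next result shows that $\log n$ cannot be replaced by a factor of smaller order.

\begin{proposition}\label{prop:log}
Let $V=\sigma=1$. There are constants $c_*,C_*>0$, not depending on $n$, such that the following holds for all large $n$. There is a finite partially ordered set, with $P_Z$ uniform, for which
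\[
\rho_n(v+\eta)\ge c_*n^{-1/5}\log n,
\]
and yet some valid test without unlabelled data has power at least $1-\delta$ throughout $\AG(C_*n^{-1/5})$.
\end{proposition}

By Theorem~\ref{thm:lower}, conditionally valid tests, including all \PS{} tests, lose a factor of order $\log n$ in this example.

\subsection{The value of unlabelled data}

The null places no restriction on the law of $Z$, so observations of $Z$ alone carry no evidence against it. They can nevertheless be essential when the design is unknown.

Let $Z=(S,T)\in[M]\times\R$ consist of a stratum and a score, ordered by
\begin{equation}\label{eq:strata}
(s,t)\preceq(s',t')\quad\Longleftrightarrow\quad s=s'\text{ and }t\le t'.
\end{equation}
Let $\mathcal D_M$ be the family of designs in which $S$ is uniform and, given $S=s$, the score is uniform on an arbitrary nondegenerate interval depending on $s$.

\begin{proposition}\label{prop:unlabelled}
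Let $V=\sigma=1$ and $M=\lceil n^{8/5}\rceil$.
\begin{enumerate}[(i)]
\item There is $C_*$, not depending on $n$, such that for all large $n$, chain matching with $N=\lceil n^{26/15}\rceil$ has power at least $1-\delta$ throughout $\A(\beta)$, for all $P_Z\in\mathcal D_M$ and $\beta\ge C_*n^{-2/15}$.
\item Every conditionally valid test $\phi$ without unlabelled data satisfies
\[
\inf_{P_Z\in\mathcal D_M}\ \inf_{P\in\A(1/12)}\E_P\phi\le\alpha+n^{-1/5}.
\]
\end{enumerate}
\end{proposition}

In this example the labelled sample already contains the pairs with small bias, and the unlabelled points reveal which pairs they are. This differs from model-$X$ testing, where the extra data are pairs $(X,Z)$ that give information about $X\mid Z$ \citep[e.g.,][]{WJ}. It is closer to the role of a known design density in \citet{R08}.

\section{Application to specific partial orders}\label{sec:examples}

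Our results reduce the detection problem to estimating $\kappa_u(N)$.

\begin{proposition}\label{prop:examples}
Fix $u\in(0,1)$. The following hold as $n,N\to\infty$, with constants depending on $(u,V,\sigma)$ and, in (i), on $P_Z$.
\begin{enumerate}[(i)]
\item If $P_Z$ is any absolutely continuous law on $\R^d$, ordered coordinatewise, then
\[
\kappa_u(N)\asymp N^{1/d},\qquad\rho_n(u)\asymp n^{-1/2}\vee n^{-2/(d+2)}.
\]
\item For the order~\eqref{eq:strata}, with $M\le n^2$ equally likely strata and atomless scores,
\[
\kappa_u(N)\asymp1\vee(N/M),\qquad\rho_n(u)\asymp n^{-1/2}\vee(M/n^2)^{1/3}.
\]
\item For $M\le n^2$ equally likely and incomparable categories, $\rho_n(u)\asymp\sqrt{M\vee n}/n$.
\item If $Z$ is a Brownian motion on $[0,1]$ with a standard normal starting point, and paths are ordered pointwise, then
\[
\kappa_u(N)\asymp\sqrt{\log N},\qquad\rho_n(u)\asymp(\log n)^{-1/2}.
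\]
\end{enumerate}
\end{proposition}

The exponent in (i) is the one that the formula of \citet{R09} gives for two nuisance functions with smoothness indices one and zero. For $d\le2$ we may take $N=n$. For $d\ge3$, Theorem~\ref{thm:upper} gives $n^{-1/d}$ with $N=n$, and the optimal rate with $N\asymp n^{2d/(d+2)}$. The idea of retaining only unusually close pairs appears in \citet{R08}. Chain matching finds such pairs without a metric.

We can also say exactly when isotonicity overcomes the hardness of conditional independence testing for~\eqref{eq:alt}. Call a measurable set $F$ an \emph{essential antichain} if $\PP(Z\in F,\,Z'\in F,\,Z\preceq Z')=0$ for independent $Z,Z'\sim P_Z$.

\begin{corollary}\label{cor:dichotomy}
Fix the design $P_Z$.
\begin{enumerate}[(i)]
\item If every essential antichain is $P_Z$-null, then for all $v\in(0,1)$ and $\beta>0$, chain matching with $N=n$ has power tending to one uniformly over $\A(\beta)$.
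\item If some essential antichain has mass at least $v$, and $\beta\le V/2$, then there is a law in $\AG(\beta)$ against which every valid test has power at most $\alpha$, whatever the numbers of labelled and unlabelled points.
\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:discussion}

For weak partially linear signals, the order and the design affect the detection boundary of conditionally valid tests only through the functions $\kappa_u$, up to constants and the slack $\eta$. Swapping pairs attains this boundary when enough unlabelled data are available. Several questions remain.

\begin{itemize}
\item \emph{Choosing $N$.} Every choice is valid, but the best one depends on $V/\sigma$ and the design. We have not determined the cost of adapting to these quantities.
\item \emph{Limited unlabelled data.} Theorem~\ref{thm:upper} applies to smaller budgets as well, but we have no matching lower bound for each budget. Such a bound must depend on what is known about the design, since a known design can be simulated.
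\item \emph{Heterogeneous effects.} In~\eqref{eq:alt} the coefficient does not vary with $Z$. An effect that changes sign would have to be learned, so the rate should also reflect its complexity.
\item \emph{When is the logarithm present?} Proposition~\ref{prop:log} uses an order built from an expander graph. It would be interesting to characterize the designs for which conditional validity costs only a constant.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

Attach unobserved values $(X_i,Y_i)$ to the unlabelled points, and index all points by their position after the shuffle. The $N$ triples are then independent and identically distributed, and the sequences are functions of $\bZ$. The set $I$ of labelled positions is a uniform $n$-subset of $[N]$, independent of the triples.

Orient and weight \emph{all} links as in step 5 of Algorithm~\ref{alg}, so that $0\le w_e\le2$. For $e=(i,j)$, put $d_e=\mu_0(Z_j)-\mu_0(Z_i)\ge0$. Write $\kappa=\kappa_{v-\eta}(N)$ and $\delta'=\delta/4$. The hypotheses imply $N\ge n\ge C$. Call an event \emph{likely} if its complement has probability $O(1/N)$, with a constant depending only on $\eta$.

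\paragraph{Step 1: the total bias.}
Let $k=\min\{\kappa-1,N\}$, so that $\E A_k<(v-\eta)N$. Deleting or inserting a point changes the untied set by at most one element. Replacing a point therefore changes $A_k$ by at most $2$, and the Efron--Stein inequality gives $\Var(A_k)\le2N$. Hence $A_k\le\theta N$ is likely.

A finite partially ordered set with no chain of $k+1$ points is a union of $k$ antichains \citep{Mirsky}. So when $A_k\le\theta N$, every chain removed in step 3 of the algorithm has at least $\kappa$ points, and none is removed if $\kappa=\infty$. There are thus at most $N/\kappa$ chains, and all but at most $\theta N$ points belong to a link. The $d_e$ telescope along chains and vanish on ties, so
\begin{equation}\label{eq:bias}
\sum_e d_e\le VN/\kappa.
\end{equation}

\paragraph{Step 2: the total signal.}
Let $v_i=\Var(Y_i\mid Z_i)\in[0,1]$. By Chebyshev's inequality, $\sum_iv_i\ge(v-\eta/4)N$ is likely. On this event and that of Step~1, the $v_i$ of the points in links sum to at least $\eta N/4$. For each link,
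\[
\E\bigl[|Y_i-Y_j|\bigm|\bZ\bigr]\ge\tfrac12\E\bigl[(Y_i-Y_j)^2\bigm|\bZ\bigr]\ge\tfrac12(v_i+v_j).
\]
So $\Sigma=\sum_{(i,j)}|Y_i-Y_j|$, summed over links, has conditional mean at least $\eta N/8$. Changing one $Y_i$ changes $\Sigma$ by at most $4$, so its conditional variance is at most $8N$. Hence $\Sigma\ge\eta N/10$ is likely.

On ties, $w_e=|Y_i-Y_j|$. Along each chain, the differences $Y_i-Y_j$ sum to at least $-2$. Since $x_+=(|x|+x)/2$, we obtain $\sum_ew_e\ge\Sigma/2-N/\kappa\ge\eta N/40$, provided that $C\ge40/\eta$. There are at most $N$ links, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:signal}
W_0:=\sum_ew_e^2\ge\gamma N,\qquad\gamma=(\eta/40)^2.
\end{equation}

\paragraph{Step 3: restricting to labelled links.}
Condition on all the $Y$ and $Z$ values, and suppose that~\eqref{eq:bias} and~\eqref{eq:signal} hold. Each link is kept with probability
\[
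q=\frac{n(n-1)}{N(N-1)}\ge\frac{n^2}{2N^2}.
\]
Two disjoint links are both kept with probability at most $q^2$, and each link meets at most two others. So $\sum_{e\subseteq I}w_e^2$ has mean $qW_0$ and variance at most $12qW_0$. It is at least $qW_0/2$, except with probability at most $48/(qW_0)\le96/(\gamma C)$. By Markov's inequality, $\sum_{e\subseteq I}d_e\le qVN/(\kappa\delta')$, except with probability at most $\delta'$.

For the returned matching, put $W=\sum_{e\in\mathcal M}w_e^2$ and $B=\sum_{e\in\mathcal M}w_ed_e$. The choice of parity retains at least half of the squared weight. On the events just described,
\begin{equation}\label{eq:WB}
W\ge\frac{\gamma qN}{4}\ge\frac{\gamma n^2}{8N},\qquad\frac BW\le\frac{8V}{\gamma\delta'\kappa}.
\end{equation}

\paragraph{Step 4: bounding the $p$-value.}
Condition also on $I$. For $e\in\mathcal M$,
\[
t_e=\beta w_e^2-w_ed_e+w_e\varepsilon_e,
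\]
where the $\varepsilon_e$ are independent, with mean zero and variance at most $2\sigma^2$. Except with probability at most $2\delta'$, both $(\sum_ew_e\varepsilon_e)^2$ and $\sum_ew_e^2\varepsilon_e^2$ are at most $2\sigma^2W/\delta'$. In that case,
\[
\sum_et_e\ge\beta W-R,\qquad\|t\|_2\le R,\qquad\text{where}\quad R=2\beta\sqrt W+B+\sigma\sqrt{2W/\delta'}.
\]
By~\eqref{eq:WB} and the hypotheses of the theorem,
\[
\frac{R}{\beta W}\le\sqrt{\frac{32}{\gamma C}}+\frac{8}{\gamma\delta'C}+\frac{4}{C\sqrt{\gamma\delta'}}\le\frac1{1+\sqrt{2\log(1/\alpha)}}
\]
for large $C$. Thus $\sum_et_e\ge R\sqrt{2\log(1/\alpha)}>0$. Hoeffding's inequality for the random signs in~\eqref{eq:p} gives
\[
p\le\exp\biggl\{-\frac{(\sum_et_e)^2}{2\|t\|_2^2}\biggr\}\le\alpha.
\]
The failure probabilities sum to at most $3\delta'+O(1/C)$, which is at most $\delta$ for large $C$.

For the final assertion, $\rho_n(v-\eta)\le\min\{V,\sigma\}/C$ forces the minimizing $N$ to satisfy $\kappa\ge C$ and $N\le n^2/C^2$. \qed

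\section{Proofs of the remaining results from Section~\ref{sec:power}}

\subsection{Two auxiliary lemmas}

The first lemma adapts the resampling argument used by \citet{Barber} and \citet{KNBW}.

\begin{lemma}\label{lem:resample}
Let $Q$ be a law with $X\mid Y,Z\sim\mathcal N(m(Y,Z),\sigma^2)$. For independent copies of $(Y,Z)$, put
\[
\epsilon=\PP\{Z\preceq Z',\ m(Y,Z)>m(Y',Z')\}.
\]
If a valid test $\phi$ uses $N_0$ observations in total, then $\E_Q\phi\le\alpha+N_0^2/N_1+N_1^2\epsilon$ for every positive integer $N_1$.
\end{lemma}
\begin{proof}
Draw a pool of $N_1$ independent copies $(Y_a,Z_a)$. Let $\hat Q$ be the law in which $(Y,Z)$ is a uniformly chosen member of the pool and $X\mid Y,Z$ is as under $Q$. With probability at least $1-N_1^2\epsilon$, no two members form a pair of the kind counted by $\epsilon$. In that case define $g(z)=\max\{m(Y_a,Z_a):Z_a\preceq z\}$, with an empty maximum equal to $\min_am(Y_a,Z_a)$. This function is nondecreasing, and $g(Z_a)=m(Y_a,Z_a)$ for all $a$, so $\hat Q\in\ICI$.

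The average of $\E_{\hat Q}\phi$ is therefore at most $\alpha+N_1^2\epsilon$. A sample from $\hat Q$ repeats a pool index with probability at most $N_0^2/N_1$. Given that it does not, its law averaged over the pool is that of a sample from $Q$.
\end{proof}

\begin{lemma}\label{lem:slabs}
For disjoint measurable sets $F_1,\dots,F_k$ and independent $Z,Z'\sim P_Z$,
\[
a_k(N)\ge P_Z\Bigl(\bigcup_jF_j\Bigr)-N\sum_j\PP(Z\in F_j,\ Z'\in F_j,\ Z\preceq Z').
\]
\end{lemma}
\begin{proof}
From the sample points in $F_j$, delete each $i$ for which another point $i'$ in $F_j$ has $Z_i\preceq Z_{i'}$. The rest are untied and form an antichain. Take expectations and use a union bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:marginal}}

Write $\rho=\rho_n(v+\eta)$. Step~1 of the proof of Theorem~\ref{thm:lower} covers all valid tests when $\rho<2\sigma/\sqrt n$. Otherwise it provides $h$ and $G$ satisfying~\eqref{eq:scale}.

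We will perturb the model independently on small cells, as in \citet{R09}. The main task is to construct cells that respect an arbitrary order. We do so with random generators, in the spirit of the random monotone sets of \citet{Tal}. Put
\[
N_1=\lceil8n^4/\delta\rceil,\qquad J=\lceil\log_2(8N_1^2/\delta)\rceil=O(\log n).
\]
Choose positive integers $\lambda,L,r$, depending only on $\eta$, such that $e^{-\lambda/2}+\lambda/L\le\eta/8$ and $1/(2r+1)\le\eta/8$.

\paragraph{Step 1: constructing the cells.}
Let $D(z)=P_Z\{z'\in G:z'\sqsubseteq z\}$, and let $s(z)$ be the least $j\in\{0,\dots,J\}$ with $D(z)\le2^{j-J}$. Draw $\tilde Z_1,\tilde Z_2,\dots$ independently from $P_Z$. Set $\Gamma(z)=\emptyset$ if $s(z)=0$, and otherwise set
\[
\Gamma(z)=\bigl\{a\le\lambda2^{J-s(z)}:\tilde Z_a\in G,\ \tilde Z_a\sqsubseteq z\bigr\}.
\]
If $s(z)\ge1$, then $|\Gamma(z)|$ is binomial with mean in $(\lambda/2,\lambda]$. It lies in $\{1,\dots,L-1\}$ with probability at least $1-\eta/8$. We may therefore fix the $\tilde Z_a$ so that $\mathcal C=\{z:1\le|\Gamma(z)|<L\}$ has mass at least $P_Z\{s\ge1\}-\eta/8$. The set $G_0=G\cap\{s=0\}$ is disjoint from $\mathcal C$, and
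\begin{equation}\label{eq:mass}
P_Z(G_0)+P_Z(\mathcal C)\ge P_Z(G)-\eta/8\ge v+3\eta/8.
\end{equation}

Let $H(z)\in\{0,\dots,K(J+1)(L+1)-1\}$ be the lexicographic rank of
\[
\bigl(h(z),\ s(z),\ \min\{|\Gamma(z)|,L\}\bigr).
\]
The \emph{cells} are the finitely many level sets of $(H,\Gamma)$ in $\mathcal C$. If $z\sqsubseteq z'$, then $s(z)\le s(z')$, and equality implies $\Gamma(z)\subseteq\Gamma(z')$. This gives the first two of the following properties.
\begin{enumerate}[(a)]
\item $H$ is nondecreasing.
\item If $z\preceq z'$ and $H(z)=H(z')$, then the two points lie in the same cell or both lie outside $\mathcal C$.
\item Every cell has mass at most $\tau$.
\end{enumerate}
For (c), each cell is contained in $\{z:\tilde Z_a\sqsubseteq z\}$ for some $\tilde Z_a\in G$.

\paragraph{Step 2: two families of laws.}
Give each cell an independent type, equal to $0$ with probability $1/(2r+1)$ and to each of $1,\dots,r$ with probability $2/(2r+1)$. Write $\xi(z)$ for the type of the cell containing $z$. Let $\xi^-=\xi-1$ if $\xi\ge1$, and let $\xi^-=r$ if $\xi=0$.

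Given the types, draw $Z\sim P_Z$. Let $Y$ be a random sign on $G_0$ and on cells of nonzero type, and let $Y=-1$ elsewhere. Put $Y^+=(Y+1)/2$. Let $X$ be Gaussian with variance $\sigma^2$ and mean $2\beta\{rH(Z)+f\}-\beta$, where the offset $f\in[0,r]$ defines two laws:
\[
\begin{array}{c|cc}
&Z\in\mathcal C&Z\notin\mathcal C\\\hline
P_\xi&\xi^-(Z)+Y^+&Y^+\\
Q_\xi&\xi(Z)&Y^+
\end{array}
\]

Under $P_\xi$, the mean is $\mu_0(Z)+\beta Y$ with $\mu_0=2\beta(rH+\xi^-\mathbbm{1}_{\mathcal C})$. This function is nondecreasing by (a) and (b). It is at most $2\beta rK(J+1)(L+1)$, which is at most $V$ for small $c$ by~\eqref{eq:scale}. As a function of the types, $\E\Var(Y\mid Z)$ has mean at least $v+\eta/4$ by~\eqref{eq:mass}, and variance at most $\tau$ by (c). So, for $n\ge C$,
\begin{equation}\label{eq:inclass}
\PP\{P_\xi\notin\AG(\beta)\}\le16\tau/\eta^2\le\delta/4.
\end{equation}

Under $Q_\xi$, consider a pair counted by $\epsilon$ in Lemma~\ref{lem:resample}. It must have $H(Z)=H(Z')$, since the offsets lie in $[0,r]$. The mean is constant on each cell, so both points lie outside $\mathcal C$ by (b). Hence $Y=1$ and $Z\in G_0$. It follows that $Z\in G$, $Z\sqsubseteq Z'$ and $s(Z')=0$, an event of probability $\E[D(Z')\One{s(Z')=0}]\le2^{-J}$. Lemma~\ref{lem:resample} gives, for every choice of types,
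\begin{equation}\label{eq:nearnull}
\E_{Q_\xi}\phi\le\alpha+\delta/4.
\end{equation}

\paragraph{Step 3: comparing the mixtures.}
Consider the two laws of the data obtained by averaging over the types, and condition on $\bZ$. Observations outside $\mathcal C$ have the same law under both. The data in different cells are independent of these observations and of each other.

For a cell containing one labelled point, both $(Y^+,\xi)$ and $(Y^+,\xi^-+Y^+)$ are uniform on the $2r+1$ pairs
\[
(0,0),(0,1),\dots,(0,r),\qquad(1,1),\dots,(1,r).
\]
Such a cell therefore also has the same law under both mixtures. In any other cell, given its type, the $Y$ values have the same law under $P_\xi$ and $Q_\xi$, and the means of $X$ differ by at most $2\beta r$. By joint convexity, the cell contributes at most $2\beta^2r^2/\sigma^2$ per labelled point to the Kullback--Leibler divergence.

By (c), the expected number of labelled points that share a cell with another labelled point is at most $n^2\tau$. Pinsker's inequality bounds the total variation distance between the mixtures by $\beta rn\sqrt\tau/\sigma$. By~\eqref{eq:scale}, this is at most $\delta/4$ for small $c$. Together with~\eqref{eq:inclass} and~\eqref{eq:nearnull}, this gives
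\[
\inf_{P\in\AG(\beta)}\E_P\phi\le\E_\xi\E_{P_\xi}\phi+\delta/4\le\alpha+3\delta/4.
\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:log}}

We use two known facts.

First, there is $\gamma_0>0$ such that for every perfect square $M$, there is a graph on $[M]$ with degrees at most $8$ in which every set $S$ has at least $\gamma_0\min\{|S|,M-|S|\}$ neighbors outside $S$ \citep[Section~8]{HLW}. Its diameter $\Delta$ is consequently $O(\log M)$.

Second, $O(\sqrt M/\epsilon^2)$ draws suffice to distinguish the uniform law on $[M]$ from all laws at total variation distance more than $\epsilon$, with error probabilities at most $1/3$ \citep{Pan,DGPP}. A majority vote over $O(\log n)$ repetitions reduces these probabilities to $1/n$.

Take such a graph with $M=\lceil n^{3/4}\rceil^2$, and let $J=\lceil n^{1/5}\rceil$. Order $\Zc=[J]\times[M]$ by
\[
(j,a)\preceq(j',a')\quad\Longleftrightarrow\quad\mathrm{dist}(a,a')\le j'-j.
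\]
Call $j$ the \emph{level}, and write $\Lambda$ for the level of $Z$.

\paragraph{Step 1: bounding $\rho_n$.}
Choose an integer $t\asymp\log n$ with $t9^t\le n^{1/40}$, and group the levels into blocks of $t$ consecutive levels, the last possibly shorter. Each point has at most $t9^t$ points weakly above it in its block, while $|\Zc|\ge n^{17/10}$. Lemma~\ref{lem:slabs} shows that $a_{\lceil J/t\rceil}(N)\ge1-n^{-1/40}$ for $N\le n^{33/20}$. For these $N$ and large $n$, we have $\kappa_{v+\eta}(N)\le\lceil J/t\rceil$. For larger $N$, we have $\sqrt N/n\ge n^{-7/40}$. Hence $\rho_n(v+\eta)\gtrsim n^{-1/5}\log n$.

\paragraph{Step 2: monotone functions are nearly constant on levels.}
Let $g:\Zc\to[0,1]$ be nondecreasing. Let $\bar g_j$, $m_j$ and $o_j$ be its mean, a median and its oscillation on level $j$. For $j<J$, the set $\{a:g(j+1,a)>x\}$ contains $S_x=\{a:g(j,a)>x\}$ and all its neighbors. Thus
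\[
\bar g_{j+1}-\bar g_j\ge\frac{\gamma_0}M\int_0^1\min\{|S_x|,M-|S_x|\}\,dx=\frac{\gamma_0}M\sum_a|g(j,a)-m_j|.
\]
All of level $j$ lies below all of level $j+\Delta$. Summing within residue classes modulo $\Delta$ gives $\sum_jo_j\le\Delta$.

Call a law on $\Zc$ \emph{regular} if each level has mass in $(0,2/J]$, and the conditional law on each level is within total variation distance $1/\Delta$ of uniform. Under any regular law,
\begin{equation}\label{eq:flat}
\E|g(Z)-m_\Lambda|\le\frac2J\sum_j\biggl\{\frac1M\sum_a|g(j,a)-m_j|+\frac{o_j}\Delta\biggr\}\le\frac{C_0}J,\qquad C_0=\frac2{\gamma_0}+4.
\end{equation}

\paragraph{Step 3: a separating functional.}
Let $\Phi$ be the standard normal distribution function, and define
\[
\omega=\E\bigl[\Phi(X)\{Y-\E(Y\mid\Lambda)\}\bigr].
\]
Under a null with regular design, apply~\eqref{eq:flat} to $g(z)=\E[\Phi(X)\mid Z=z]$. This gives $\omega\le2C_0/J$.

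Under $\AG(\beta)$ with $\beta\le1$, we have $\E[\Phi(X)\mid Y,Z]=\Psi(\mu_0(Z)+\beta Y)$, where $\Psi(x)=\Phi(x/\sqrt2)$. The function $\Psi$ is $1$-Lipschitz, and its derivative is at least some $c_0>0$ on $[-1,2]$. By~\eqref{eq:flat}, replacing $\mu_0$ with its level medians changes $\omega$ by at most $2C_0/J$. Since $\E\Var(Y\mid\Lambda)\ge v$, we obtain
\[
\omega\ge c_0\beta v-2C_0/J.
\]
This is at least $4C_0/J$ when $\beta=C_*n^{-1/5}$ and $C_*=6C_0/(c_0v)$.

\paragraph{Step 4: the test.}
Let $\hat\omega=n^{-1}\sum_i\Phi(X_i)(Y_i-\bar Y_{\Lambda_i})$, where $\bar Y_j$ is the mean of the $n_j$ observed $Y$ values on level $j$. Under any law,
\[
\E|\hat\omega-\omega|\le\frac2{\sqrt n}+\frac1n\sum_j\E\sqrt{n_j}\le3\sqrt{J/n}=o(1/J).
\]
Reject if all three of the following hold: every $n_j$ lies in $[n/(2J),3n/(2J)]$; every level passes the amplified uniformity test with $\epsilon=1/\Delta$; and $\hat\omega>3C_0/J$. The first condition supplies enough draws for the second, since $\sqrt M\Delta^2\log n=o(n/J)$.

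An irregular design passes the first two conditions with probability $o(1)$. A null with regular design passes the third with probability $o(1)$. Both bounds are uniform, so the test is valid for large $n$. Under the alternatives in Step~3, Chebyshev's inequality and a union bound show that the first two conditions fail with probability $O(J^2/n)=o(1)$. The third also fails with probability $o(1)$, uniformly. \qed

\subsection{Proof of Proposition~\ref{prop:unlabelled}}

An antichain contains at most one point from each stratum, so $\kappa_u(N)\ge uN/M$. Both $M/N$ and $\sqrt N/n$ are of order $n^{-2/15}$, and (i) follows from Theorem~\ref{thm:upper}.

For (ii), write $T=a_S+b_SU$, where $U$ is uniform on $[0,1]$. Let $Y$ be an independent random sign, and let $X$ be Bernoulli with success probability $1/4+U/2+Y/12$. This law belongs to $\A(1/12)$, after extending $\mu_0$ as a constant beyond each end of each interval. Draw the design at random, taking all $\log b_s$ uniform on $[0,L]$ and all $a_s$ uniform on $[0,e^{2L}]$, independently.

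\paragraph{Step 1: the scores reveal only their order.}
With probability at least $1-n^3/M^2\ge1-n^{-1/5}$, no stratum contains three observations. Condition on $(X_i,Y_i,S_i,U_i)_{i\le n}$, which are independent of the random design, and suppose that this event holds.

In a stratum with one observation, the law of $T_i$ is within total variation distance $e^{-L}$ of that of $a_s$. In a stratum with two observations and $U_i<U_j$, we have
\[
\bigl(T_i,\log(T_j-T_i)\bigr)=\bigl(a_s+b_sU_i,\ \log b_s+\log(U_j-U_i)\bigr).
\]
Its law is within $e^{-L}+|\log(U_j-U_i)|/L$ of that of $(a_s,\log b_s)$. We may therefore replace the scores by $T_i=a_s$ in the first case and $(T_i,T_j)=(a_s,a_s+b_s)$ in the second. By dominated convergence, this changes the average power by $o(1)$ as $L\to\infty$ with $n$ fixed.

\paragraph{Step 2: the resulting law is a mixture of nulls.}
In the modified experiment, $\bZ$ reveals only the order of the $U_i$ within each stratum. Given $(\bY,\bZ)$, the responses in different strata are independent. For a stratum with two observations and $T_i<T_j$, the responses have means
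\[
m_i=\frac5{12}+\frac{Y_i}{12}\ \le\ m_j=\frac7{12}+\frac{Y_j}{12}
\]
and covariance $1/144$. This follows because two uniform order statistics have means $1/3$ and $2/3$ and covariance $1/36$.

The same law on $\{0,1\}^2$ results from drawing a random sign $\zeta$, and then independent Bernoulli variables with means $m_i+\zeta/12\le m_j+\zeta/12$. Strata with one observation impose no constraint. Extending these means to nondecreasing step functions shows that the law of $\bX$ given $(\bY,\bZ)$ is a mixture of null conditional laws. The conditional rejection probability is therefore at most $\alpha$. The average power is at most $\alpha+n^{-1/5}+o(1)$, and letting $L\to\infty$ proves (ii). \qed

\section{Proofs of the results from Section~\ref{sec:examples}}

\subsection{Proof of Proposition~\ref{prop:examples}}

We estimate $\kappa_u(N)$; the rates then follow by minimizing in~\eqref{eq:rho}. Fix $0<\epsilon<\min\{u,1-u\}/2$.

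\paragraph{Part (i).}
Choose a set $F\subseteq[-R,R)^d$ of mass at least $1-\epsilon$ on which the density is at most some $b<\infty$. Partition $F$ by the value of $\lfloor(z_1+\dots+z_d)/t\rfloor$, where $t=(\epsilon/(bN))^{1/d}$. There are $k=O(N^{1/d})$ parts. If $z\preceq z'$ lie in one part, then $z'\in z+[0,t]^d$. Lemma~\ref{lem:slabs} gives $a_k(N)\ge1-2\epsilon\ge u$.

Conversely, divide $[-R,R)^d$ into $m^d$ equal half-open cubes, with $m=\lceil N^{1/d}\rceil$. They lie on at most $dm^{d-1}$ diagonals parallel to $(1,\dots,1)$, and an antichain meets at most one cube on each diagonal. If $N_Q$ counts the sample points in $F\cap Q$, then
\[
\E\sum_QN_Q^2\le N+N^2b(2R/m)^d=O(N).
\]
By the Cauchy--Schwarz inequality, $\E A_k\le\epsilon N+O(\sqrt{km^{d-1}N})$. So $a_k(N)\ge u$ requires $k\gtrsim N^{1/d}$.

\paragraph{Part (ii).}
Here $A_k=\sum_s\min\{N_s,k\}$, where $N_s$ is the size of stratum $s$. This is at most $kM$. It is at least the number of points that share their stratum with fewer than $k$ others. Markov's inequality gives
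\[
1-\frac N{Mk}\le a_k(N)\le\frac{kM}N.
\]
The minimum in~\eqref{eq:rho} is attained, up to constants, at $N\asymp n\vee(Mn)^{2/3}$.

\paragraph{Part (iii).}
For every $k$, we have $a_k(N)=(1-1/M)^{N-1}$. Thus $\kappa_u(N)=1$ for $N\le1+(1-u)M$, and $\kappa_u(N)=\infty$ for $N>1+M\log(1/u)$.

\paragraph{Part (iv).}
Write $Z=T+W$, where $T$ is standard normal and $W$ is an independent standard Brownian motion. As $t\to0$, we have $-\log\PP(\|W\|\le t)\asymp t^{-2}$ in both the $L_1$ norm and the supremum norm \citep{LS}. Theorem~2.1 of \citet{VZ} then gives a constant $C_1$ such that, for small $t$, a set of $W$-probability at least $1-\epsilon$ can be partitioned into at most $e^{C_1/t^2}$ pieces of supremum-norm diameter at most $t$.

For the upper bound, choose $R$ with $\PP(|\int Z|\le R)\ge1-\epsilon$. Partition this event into $k=O(1/t)$ parts by the value of $\lfloor t^{-1}\int z\rfloor$. Comparable paths in one part have $L_1$ distance at most $t$. By Anderson's inequality, $\PP(\|Z'-z\|_1\le t)\le\PP(\|W\|_1\le t)$ for every $z$. This is at most $\epsilon/N$ when $t$ is a small multiple of $(\log N)^{-1/2}$. Lemma~\ref{lem:slabs} gives $\kappa_u(N)=O(\sqrt{\log N})$.

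For the lower bound, suppose that $W$ and $W'$ lie in one piece and $T'\ge T+t$. Then $Z\preceq Z'$. The members of an antichain in one piece therefore have starting points in an interval of length $t$. If the piece contains $N_b$ points, the Dvoretzky--Kiefer--Wolfowitz inequality bounds the expected largest count in such an interval by $tN_b+O(\sqrt{N_b})$. Summing over pieces with $t=\sqrt{2C_1/\log N}$ gives
\[
a_k(N)\le\epsilon+k\bigl\{t+O(N^{-1/4})\bigr\}.
\]
Hence $\kappa_u(N)\gtrsim\sqrt{\log N}$. \qed

\subsection{Proof of Corollary~\ref{cor:dichotomy}}

For (i), by Theorem~\ref{thm:upper} it suffices to show that $\kappa_u(N)\to\infty$ for every $u\in(0,1)$. Suppose instead that $a_k(N)\ge u$ for a fixed $k$ and infinitely many $N$. Apply Lemma~\ref{lem:layers} with $\eta=u$, and intersect $G$ with a suitable level set of $h$. This gives sets $F_N$ with
\[
P_Z(F_N)\ge\frac u{2K},\qquad\PP(Z\in F_N,\ Z'\in F_N,\ Z\preceq Z')\le\frac4{uN}.
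\]
Along a subsequence, $\mathbbm{1}_{F_N}$ converges weakly in $L_2(P_Z)$ to some $f\ge0$ with $\int f\,dP_Z>0$. The integral operator with kernel $\One{z\preceq z'}$ is Hilbert--Schmidt, hence compact. Its quadratic form therefore converges along this subsequence, so $\E[f(Z)f(Z')\One{Z\preceq Z'}]=0$. Then $\{f>0\}$ is an essential antichain of positive mass, a contradiction.

For (ii), let $F$ be the essential antichain, and define the nondecreasing function
\[
h(z)=\mathbbm{1}\bigl\{P_Z\{z'\in F:z'\preceq z\}>0\bigr\}.
\]
It vanishes almost everywhere on $F$. Take $\mu_0=2\beta h$ and Gaussian noise. Let $Y$ be a random sign on $F$, and let $Y=-1$ elsewhere. This law belongs to $\AG(\beta)$.

A pair counted by $\epsilon$ in Lemma~\ref{lem:resample} must have $h(Z)=h(Z')$ and $Y=1$. Almost surely, it then satisfies $Z\in F$, $Z\preceq Z'$ and $h(Z')=0$. By the definition of $h$, this event has probability zero. So $\epsilon=0$, and letting $N_1\to\infty$ in Lemma~\ref{lem:resample} completes the proof. \qed

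\end{document}
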